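# On the size and the integrality gap of set covering reformulations of PNS-problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fülöp, Imreh and Friedler rewrote process network synthesis (PNS) problems with $k$ layers of operating units as set covering problems, so that covering techniques could be applied to them. These techniques take their bounds from the linear relaxation. We determine how good such bounds can be for nonnegative weights, when the constraints of the reformulation do not depend on the weights. For process graphs with at most $N$ vertices and reformulations with at most $N^s$ inequalities, the best integrality gap that can be guaranteed is $N^{\Theta(k/s)}$, provided that $N$ is large, $3\le s\le k/50$ and $k\le N^{1/608}$. The upper bound is attained by set covering problems. The lower bound holds for all linear reformulations, already for 0-1 weights. In this range, the known reformulation has worst-case gap $N^{\Theta(k)}$, and no reformulation of polynomial size improves the order of the exponent.

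## 1 Introduction

The combinatorial model of process network synthesis (PNS) was introduced in [6], and Blázsik and Imreh [2] identified its one-layer case with set covering. Fülöp, Imreh and Friedler [8] gave a set covering reformulation for any number of layers; see also [12]. Their aim was to make covering methods such as [1] and [5] available for PNS. These methods start from dual or Lagrangian bounds, which cannot exceed the value of the linear relaxation. It is therefore natural to ask how far this value can be from the optimum, and whether a different or larger reformulation would do better.

We answer both questions up to constant factors in the exponent. Weights are nonnegative throughout, and, as in [8], they may enter only the objective function of a reformulation. For $k$ layers and $N$ vertices, the reformulation of [8] has gap at most $N^k$. For every $s\ge3$ we construct a set covering reformulation of size $N^s$ and gap at most $N^{7k/s+2}$. Our main result, Proposition 8, is the converse. If $N$ is large and $50s\le k\le N^{1/608}$, then on a suitable process graph every linear reformulation of size $N^s$ has gap at least $N^{k/(3000s)}$. We make no attempt to optimize the constants.

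Our notion of linear reformulation is that of Chan, Lee, Raghavendra and Steurer [3], which builds on Yannakakis [18]. In this framework, a gap larger than $\gamma$ is proved by bounding the nonnegative rank of a matrix whose entries are shifted by $1/\gamma$. Hrubeš [11] related very small shifts to circuit complexity. The lifting theorem of Kothari, Meka and Raghavendra [13, Theorem 1.7] and the bounds of Part [15] treat inverse-polynomial shifts, and trade-offs between size and gap for Steiner problems appear in [19]. Here the gap may be far larger than both the instance and the linear program.

The closest earlier lower bound known to us is due to Göös et al. [9]. They showed that low-degree Sherali–Adams refutations of the sink-of-dag principle need exponentially large coefficients, and they asked for communication analogues of their results. Our instances encode this principle by the index gadget of Raz and McKenzie [16], and we use the dense restrictions and decaying Fourier coefficients of [10] and [13]. We add two ingredients. One is a signed measure that gives the correct dependence on $k/s$. The other is an error estimate that does not deteriorate when $s$ is small. Our upper bound adapts the construction of Fiorini, Huynh and Weltge [4] for Boolean formulas, using product variables as in [17].

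The definitions are collected in Section 2, and the upper bounds are proved in Section 3. The hard instances are described in Section 4 and the signed measure in Section 5. The lower bound and its consequences follow in Section 6.

## 2 Notions and notations

A *structural model* $(P,R,O)$ consists of a nonempty set $P$ of products, a set $R$ of raw materials disjoint from $P$, and a set $O=\{(\alpha_i,\beta_i):i\in I\}$ of operating units, where $I=\{1,\dots,l\}$. Unit $i$ consumes the nonempty set $\alpha_i$ of materials and produces the nonempty set $\beta_i$. We identify units with their indices. Let $M$ be the set of all materials occurring in the units. The *process graph* has vertex set $M\cup O$, with arcs to each unit from its inputs and from each unit to its outputs. The *size* of the model is $|M|+l$.

For $o\subseteq I$, put $m=\bigcup_{i\in o}(\alpha_i\cup\beta_i)$. We call $o$ a *solution-structure* if

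(S1) $P\subseteq m$,

(S2) a material of $m$ is raw if and only if no unit of $o$ produces it,

(S3) from every unit of $o$, a path within $m\cup o$ leads to a product.

The fourth axiom of [6] holds by the choice of $m$. We always assume that a solution-structure exists. For weights $w_i\ge0$, let $w(o)=\sum_{i\in o}w_i$, and let $\mathrm{opt}(w)$ be the least weight of a solution-structure.

Following [8], we speak of a *$PNS_k$-model* if there are partitions $M=M_1\cup\dots\cup M_{k+1}$ and $O=O_1\cup\dots\cup O_k$ such that the units of $O_j$ have their inputs in $M_1\cup\dots\cup M_j$ and their outputs in $M_{j+1}$. The sets $O_j$ are the *layers*.

A *linear reformulation* of size $r$ of a model consists of

- a polyhedron $Q$ of any dimension, given by $r$ inequalities and any number of equations,
- a point $z^o\in Q$ for every solution-structure $o$,
- an affine function $\Phi_w$ for every $w\ge0$, such that $\Phi_w(z^o)=w(o)$ for all $o$.

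Neither $Q$ nor the points $z^o$ depend on $w$, while $\Phi_w$ may depend on $w$ in any way. The *gap* is the least $\gamma\ge1$ such that $\Phi_w(z)\ge\mathrm{opt}(w)/\gamma$ for all $w\ge0$ and $z\in Q$. It is infinite if there is no such $\gamma$.

A linear reformulation is a *set covering reformulation* if the following also hold. We have $Q=\{z\ge0:Az\ge\mathbf 1\}$ for a 0-1 matrix $A$, the $z^o$ are 0-1 vectors, and the linear part of $\Phi_w$ is nonnegative. Moreover, there are coordinates $z_i^+$, $i\in I$, such that $\{i:z_i^+=1\}$ is an optimal solution-structure whenever $z$ minimizes $\Phi_w$ over the 0-1 points of $Q$. The size is then the number of rows plus the number of columns of $A$.

## 3 Set covering reformulations of $PNS_k$-problems

In this section, a $PNS_k$-model of size $N$ is fixed; note that $N\ge3$. The reformulation of [8] has the constraints

$$\sum_{h:\,X\in\beta_h}z_h^+\ge1\qquad(X\in P),\tag{1}$$

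$$z_i^-\ge1\qquad(\beta_i\cap R\ne\emptyset),\tag{2}$$

$$z_i^-+\sum_{h:\,X\in\beta_h}z_h^+\ge1\qquad(i\in I,\ X\in\alpha_i\setminus R),\tag{3}$$

$$z_i^-+\sum_{h:\,\beta_i\cap\alpha_h\ne\emptyset}z_h^+\ge1\qquad(\beta_i\cap P=\emptyset),\tag{4}$$

$$z_i^++z_i^-\ge1\qquad(i\in I).\tag{5}$$

Its objective, after subtracting a constant, is
$$\Phi_w(z)=\sum_i w_iz_i^++L\sum_i(z_i^++z_i^--1),\qquad L>\sum_iw_i .$$
By [8, Corollary 1], the 0-1 solutions of (1)–(5) with equality in (5) correspond exactly to the solution-structures. Hence this is a set covering reformulation. Its size is at most $|M|+5l+l|M|\le N^3$.

Both reformulations considered below have $\Phi_w\ge0$ on $Q$, so in estimating their gaps we may assume $\mathrm{opt}(w)>0$. Call unit $i$ *heavy* if $w_i\ge\mathrm{opt}(w)/l$. Proceeding from $O_1$ to $O_k$, call a unit *blocked* if it is heavy, or it produces a raw material, or it has a non-raw input all of whose producers are blocked. This is well defined, because the producers of an input lie in earlier layers.

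**Proposition 1.** *There is a product all of whose producers are blocked.*

*Proof.* Suppose not, and choose an unblocked producer for each product. Whenever a chosen unit has a non-raw input, choose an unblocked producer of this input as well. The chosen units satisfy (S1)–(S3). None of them is heavy, so their total weight is less than $\mathrm{opt}(w)$, a contradiction. □

For a given $z$, let $B_j$ be the sum of $z_i^+$ over the blocked units of $O_1\cup\dots\cup O_j$, and put $B_j=0$ for $j\le0$. Proposition 1 and (1) give $B_k\ge1$.

**Proposition 2.** *The gap of (1)–(5) is at most $N^k$.*

*Proof.* Let $z\in Q$ and $\varepsilon_i=z_i^++z_i^--1\ge0$. Let $\delta_j$ be the sum of $\varepsilon_i$ over $O_j$ plus the sum of $z_i^+$ over the heavy units of $O_j$, and put $\delta=\sum_j\delta_j$. Since $L>\mathrm{opt}(w)$, we have $\Phi_w(z)\ge\delta\,\mathrm{opt}(w)/l$.

If $i\in O_j$ is blocked and not heavy, then (2) or (3) yields $z_i^+\le\varepsilon_i+B_{j-1}$. Thus $B_j\le(l+1)B_{j-1}+\delta_j$, and $1\le B_k\le(l+1)^{k-1}\delta$. The gap is therefore at most $l(l+1)^{k-1}\le N^k$. □

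This estimate loses a factor in every layer. With more columns, $t$ layers can be crossed at the cost of one such factor.

**Proposition 3.** *For every integer $t\ge1$, there is a set covering reformulation of size at most $N^{2t+4}$ and gap at most $N^{\lceil k/t\rceil+1}$.*

*Proof.* A *chain* of length $j$ is a sequence $\pi=(i_0,X_1,i_1,\dots,X_j,i_j)$ with $X_a\in(\alpha_{i_{a-1}}\setminus R)\cap\beta_{i_a}$ for all $a$. We write $\mathrm{end}(\pi)=i_j$. For every chain of length at most $t$ and every $g\in I$, introduce nonnegative variables $u_{\pi,g}$ and $\bar u_{\pi,g}$ with $u_{\pi,g}+\bar u_{\pi,g}=1$. Impose (1)–(4), equality in (5), and

$$u_{(i),i}=z_i^+,\qquad u_{(i),g}\le z_g^+,\qquad u_{\pi,g}\le u_{\pi,\mathrm{end}(\pi)},\tag{6}$$

$$u_{\pi,g}=\sum_{h:\,X\in\beta_h}u_{(\pi,X,h),g}.\tag{7}$$

Here (7) is required for every $\pi$ of length less than $t$ and every $X\in\alpha_{\mathrm{end}(\pi)}\setminus R$. Replacing the left-hand variable in (6) and (7) by $1-\bar u$ turns each constraint into a covering or partitioning row. There are at most $N^{2t+2}/2$ pairs $(\pi,g)$, and each accounts for at most $|M|+6\le3N$ rows and columns. The total size is thus at most $N^{2t+4}$.

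Given a solution-structure $o$, designate one producer in $o$ for each of its non-raw materials. Say that a chain is *used* if $i_0\in o$ and each $i_a$ is the designated producer of $X_a$. Set $z_i^+=1$ exactly when $i\in o$, and $u_{\pi,g}=1$ exactly when $\pi$ is used and $g\in o$. This defines a feasible 0-1 point $z^o$.

Now take any feasible point, and let $\delta$ be the sum of $z_i^+$ over the heavy units. Let $i\in O_j$ be blocked, and start with $\mathcal L=\{(i)\}$. Suppose that some $\pi\in\mathcal L$ has length less than $t$ and ends in a unit that is neither heavy nor a producer of a raw material. Choose a non-raw input $X$ of this unit all of whose producers are blocked, and replace $\pi$ by all chains $(\pi,X,h)$. Repeat this as long as possible.

By (7), the identity $\sum_{\pi\in\mathcal L}u_{\pi,g}=u_{(i),g}$ is preserved for every $g$. Let $E$ be the set of ends of the chains in the final $\mathcal L$. Then (6) gives
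$$z_i^+=\sum_{\pi\in\mathcal L}u_{\pi,i}\le\sum_{\pi\in\mathcal L}u_{\pi,\mathrm{end}(\pi)}\le\sum_{g\in E}\sum_{\pi\in\mathcal L}u_{\pi,g}\le\sum_{g\in E}z_g^+ .$$
Each $g\in E$ is heavy, or has $z_g^+=0$ by (2), or is a blocked unit of the first $j-t$ layers. Hence $z_i^+\le\delta+B_{j-t}$, and so $B_j+\delta\le(l+1)(B_{j-t}+\delta)$. It follows that $1\le(l+1)^{\lceil k/t\rceil}\delta$. Thus $\sum_iw_iz_i^+\ge\mathrm{opt}(w)/N^{\lceil k/t\rceil+1}$.

It remains to remove the equations. Write the system as $A'z\ge\mathbf1$, $A''z=\mathbf1$, $z\ge0$, where $z$ now comprises all variables. Let $(\eta',\eta'')$ be an optimal dual solution for the objective $\sum_iw_iz_i^+$. Choose $L$ larger than $\sum_iw_i$ and than every $|\eta''_j|$. Relax the equations to $A''z\ge\mathbf1$, and put
$$\Phi_w(z)=\sum_iw_iz_i^++L\,\mathbf1^T(A''z-\mathbf1).$$
On the relaxed polyhedron,
$$\Phi_w(z)\ge\eta'^TA'z+\eta''^TA''z+L\,\mathbf1^T(A''z-\mathbf1)\ge\mathbf1^T\eta'+\mathbf1^T\eta'',$$
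so the optimal value of the linear program is unchanged. A 0-1 point violating an equation costs at least $L>\mathrm{opt}(w)$. Therefore, the optimal 0-1 points yield optimal solution-structures. □

For $3\le s\le5$, apply Proposition 2. For $s\ge6$, apply Proposition 3 with $t=\lfloor(s-4)/2\rfloor\ge s/7$. This gives the following statement.

**Corollary 1.** *For every integer $s\ge3$, every $PNS_k$-model of size at most $N$ has a set covering reformulation of size at most $N^s$ and gap at most $N^{7k/s+2}$.*

## 4 A family of $PNS_k$-problems with 0-1 weights

From now on, $n$ exceeds a suitable absolute constant, $n+1$ is a power of two, $3\le k\le n^{1/8}$, and $q=n^{36}$. We write $[n]=\{1,\dots,n\}$.

Let $V=[k]\times[n]$. Its elements are called *cells*, and cell $(i,j)$ belongs to *stage* $i$. Each cell $v$ contains the $q$ *items* $(v,1),\dots,(v,q)$. One further item $a_0$ forms stage $0$.

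For $i\in[k]$, every item $a$ of stage $i-1$ and every cell $v$ of stage $i$ give a material $X_{a,v}$. The products are the materials $X_{a_0,v}$. Every item $b$ of stage $k$ gives a raw material $Y_b$.

For every item $a$ of stage $i-1$ and every item $b$ in a cell $v$ of stage $i$, there is a unit $U_{a,b}$ with the single output $X_{a,v}$. If $i<k$, its inputs are the materials $X_{b,v'}$ for all cells $v'$ of stage $i+1$. If $i=k$, its only input is $Y_b$. This is a $PNS_k$-model, in which the units with $b$ in stage $i$ form the layer $O_{k+1-i}$. Its size is at most $3k(nq)^2\le n^{75}$.

For $x\in[q]^V$, call $a_0$ and the items $(v,x_v)$ *selected*. Let $o_x$ consist of the units $U_{a,b}$ with both $a$ and $b$ selected.

Let $\Sigma=\{0,1,\dots,n\}$. A *table* $y$ assigns a label from $\Sigma$ to each item of the stages $1,\dots,k$, and we put $y(a_0)=1$. An item of stage $i<k$ with label $j\ne0$ is said to *point to* the cell $(i+1,j)$. The unit $U_{a,b}$ gets weight $1$ if $a$ points to the cell of $b$, and in addition $y(b)=0$ or $b$ is in stage $k$. All other units get weight $0$. Denote these weights by $w^y$, and define $y_x\in\Sigma^V$ by $y_x(v)=y(v,x_v)$.

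**Proposition 4.** *Every $o_x$ is a solution-structure, and $\mathrm{opt}(w^y)\ge1$ for every table $y$. Moreover, $w^y(o_x)=\varphi(y_x)$ for a function $\varphi:\Sigma^V\to\{1,\dots,kn\}$ independent of $x$ and $y$.*

*Proof.* For selected $a$, the material $X_{a,v}$ is produced by $U_{a,(v,x_v)}\in o_x$. If $a\ne a_0$, it is consumed by $U_{a',a}\in o_x$ for every selected $a'$ in the preceding stage. This gives (S1)–(S3).

Suppose that a solution-structure has weight $0$, and that it contains a material $X_{a,v}$ such that $a$ points to $v$. By (S2), it contains a unit $U_{a,b}$ with $b$ in $v$. This unit has weight $0$, so $b$ is not in stage $k$ and points to some cell $v'$. Hence the structure contains $X_{b,v'}$. Starting from the product $X_{a_0,(1,1)}$, we could continue in this way beyond stage $k$, which is impossible.

Finally, $w^y(o_x)$ counts the selected items that point to a cell of stage $k$, or to a cell whose selected item has label $0$. This number depends only on $y_x$ and is at most $1+(k-1)n$. □

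## 5 A signed measure related to the tables

Fix an integer $D$ with $1\le D\le k$, and put
$$p=n^{-1/4},\qquad\theta=n^{-1/(4D)}.$$
We construct a signed measure on $\Sigma^V$ that is nonnegative on every event involving at most $D$ cells, but gives $\varphi$ a very small integral.

Let $\lambda_1=1$, and choose $\lambda_2,\dots,\lambda_{k+1}$ independently and uniformly from $[n]$. We call $\lambda_i$ the *leader* of stage $i$. Given the leaders, take sets $A_i\subseteq[n]$ with $\lambda_i\in A_i$, for $i\in[k]$, according to a product of signed measures. The mass of a set $A\ni\lambda_i$ is
$$p^{|A|-1}(1-p)^{n-|A|}\ \text{ in an ordinary stage},\qquad(-1)^{|A|-1}\frac n{|A|}\ \text{ in an alternating stage}.$$
Define $\sigma\in\Sigma^V$ by $\sigma(i,j)=\lambda_{i+1}$ for $j\in A_i$, and $\sigma(i,j)=0$ otherwise. Let $\mu_j$ be the resulting signed measure when the stages $1,\dots,j$ are ordinary and the others are alternating. Put
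$$\mu=\sum_{j=0}^k\theta^j\mu_j .$$

A *pattern* $C$ is a map from a subset of $V$ to $\Sigma$, and $|C|$ is the size of its domain. By $\mu(C)$ we denote the total mass of all $\sigma$ extending $C$, and similarly for $\mu_j$. In particular, $\mu(\emptyset)$ is the total mass of $\mu$.

Let $C_i^+$ and $C_i^0$ be the sets of those $j$ for which $C(i,j)$ is nonzero and zero, respectively. Stage $i$ is *occupied* if $C_i^+\ne\emptyset$. It is *pinned* if $i=1$ or stage $i-1$ is occupied, and *free* otherwise.

We call $C$ *consistent* if two conditions hold. First, the nonzero labels within each stage agree, so that they determine the leader of the next stage. Second, $\lambda_i\notin C_i^0$ for every pinned stage $i$. An inconsistent pattern and all its extensions have mass $0$ under every $\mu_j$.

For consistent $C$, put $e_i=|C_i^0|$. Put $c_i=|C_i^+\setminus\{\lambda_i\}|$ in a pinned stage, and $c_i=|C_i^+|$ in a free stage. Let $\omega$ be the number of occupied stages, and define
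$$\rho(C)=n^{-\omega}p^{\,c_1+\dots+c_k}.$$
Each occupied stage fixes one random leader, and the remaining random leaders are averaged independently. Consequently,
$$\mu_j(C)=n^{-\omega}F_1\cdots F_k,\tag{8}$$
where $F_i$ is given by the following table, with $c=c_i$ and $e=e_i$. A bracketed statement stands for its truth value.

| stage | $F_i$ |
|---|---|
| ordinary, pinned | $p^c(1-p)^e$ |
| ordinary, free | $p^c(1-p)^e\left(1-\frac{c+e}n+\frac c{np}\right)$ |
| alternating, pinned | $(-1)^c\,\frac n{n-e}\binom{n-e-1}c^{-1}$ |
| alternating, free | $[c=0]-(-1)^c\,[c+e=n]$ |

The first two lines are immediate. For the third, substitute $1/|A|=\int_0^1\tau^{|A|-1}d\tau$ and sum over $A$. This gives the beta integral $n\int_0^1(-\tau)^c(1-\tau)^{n-1-c-e}d\tau$. For the fourth, averaging over the leader gives each set $A\subseteq[n]$ the mass $[A=\emptyset]-(-1)^{|A|}$.

Thus a free alternating stage appears to have only zero labels, unless all its cells are inspected. Also, $F_i=1$ whenever $C$ does not meet stage $i$, so every $\mu_j$ has total mass $1$.

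**Proposition 5.** *Let $C$ be consistent.*

(a) *If stage $J$ is occupied and $\mu_j(C)\ne0$, then $j\ge J-|C|$.*

(b) *We have $|\mu_j(C)|\le n^{|C|}$ and $\rho(C)\ge n^{-2|C|}$. Every consistent extension $C'$ of $C$ satisfies $\rho(C')\le\rho(C)$.*

(c) *If $|C|\le2D$, then $|\mu_j(C)|\le2\rho(C)$. If, in addition, $\mu_j(C)<0$, then $|\mu_j(C)|\le16Dn^{-3/4}\rho(C)$.*

*Proof.* (a) We may assume $j<J$ and $|C|<n$. By the last line of the table, every occupied alternating stage is pinned. Descending from $J$, we find that the stages $j+1,\dots,J$ are all occupied. Hence $J-j\le|C|$.

(b) Every $F_i$ has absolute value at most $n$, and at most $|C|$ of them differ from $1$. Both $\omega$ and $\sum_ic_i$ are at most $|C|$. This gives the first two inequalities.

For the third, add one cell at a time. A number $c_i$ can decrease only when stage $i$ becomes pinned. It then decreases by at most one, while $\omega$ increases by one, and $1/(np)\le1$.

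(c) In a pinned alternating stage with $c\ge1$, we have $\binom{n-e-1}c\ge(n/(4D))^c$. Therefore,
$$|F_i|\le2(4D/n)^c\le8Dn^{-3/4}p^c .$$
Only such stages can give a negative factor. In all cases, $|F_i|\le p^{c_i}\bigl(1+(c_i+e_i)/(np)\bigr)$. The product of the expressions $1+(c_i+e_i)/(np)$ is at most $\exp(2Dn^{-3/4})\le2$. Both claims now follow from (8). □

**Proposition 6.** *We have $\mu(\emptyset)\ge1$ and*
$$\sum_\sigma\mu(\sigma)\varphi(\sigma)\le2n\theta^{k-1}.\tag{9}$$
*If $|C|\le D$, then $\mu(C)\ge0$, and every extension $C'$ of $C$ satisfies*
$$|\mu(C')|\le n^{5(|C'|-|C|)}\mu(C).\tag{10}$$

*Proof.* Clearly, $\mu(\emptyset)=\sum_j\theta^j\ge1$. On the support of $\mu_j$, every pointer leads to a leader, whose label is nonzero. Hence $\varphi=|A_{k-1}|$ there.

If $j\le k-2$, a pattern consisting of one nonzero label in stage $k-1$ has $\mu_j$-mass $0$, since this stage is then free and alternating. So the $\mu_j$-integral of $\varphi$ is $0$. If $j\ge k-1$, the marginal of $\mu_j$ on the first $k-1$ stages is a probability measure, and the integral is at most $n$. This proves (9).

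For the remaining claims, we may assume that $C$ and $C'$ are consistent. Let $J$ be the last occupied stage of $C$, with $J=0$ if there is none. For $j\ge J$, each alternating stage has $c_i=0$ and $F_i\ge1$. Thus
$$\mu_j(C)\ge(1-Dp-D/n)\rho(C)\ge\rho(C)/2\qquad(j\ge J).$$
By Proposition 5(a), negative terms can occur only for $J-D\le j<J$. By Proposition 5(c), their total absolute value is at most
$$D\,\theta^{J-D}\cdot16Dn^{-3/4}\rho(C)=16D^2n^{-1/2}\theta^J\rho(C)\le\theta^J\rho(C)/4 .$$
We conclude that
$$\mu(C)\ge\theta^J\rho(C)/4.\tag{11}$$

Let $d=|C'|-|C|$. The case $d=0$ of (10) is now clear, so let $d\ge1$. If $\mu_j(C')\ne0$, then $j\ge J-D-d$ by Proposition 5(a), and hence $\theta^j\le n^{d/2}\theta^J$.

We also have $|\mu_j(C')|\le n^{4d}\rho(C)$. Indeed, if $d\le D$, parts (b) and (c) of Proposition 5 give $|\mu_j(C')|\le2\rho(C')\le2\rho(C)$. If $d>D$, part (b) gives $|\mu_j(C')|\le n^{2d}$ and $\rho(C)\ge n^{-2d}$.

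Summing over $j$ and using (11), we obtain
$$|\mu(C')|\le4(k+1)n^{9d/2}\mu(C)\le n^{5d}\mu(C).\qquad\square$$

## 6 Lower bound for linear reformulations

Let $y$ be a uniformly random table. For $x\in[q]^V$ and a real function $g$ on tables, put
$$\Lambda_x(g)=\sum_{\sigma\in\Sigma^V}\mu(\sigma)\,\mathbb E[\,g(y)\mid y_x=\sigma\,].$$

We use Bonami's inequality [14, Theorem 9.21]: if $h$ is a multilinear polynomial of degree at most $d$ in independent uniform signs and $\nu\ge2$, then $\|h\|_\nu\le(\nu-1)^{d/2}\|h\|_2$.

In the next statement, the fraction of exceptional $x$ depends on $D$, but the permitted error does not. This is what allows the gap to exceed the size of the linear program.

**Proposition 7.** *For every function $g$ with values in $[0,1]$, the fraction of those $x\in[q]^V$ for which $\Lambda_x(g)<-2^{-n}\mu(\emptyset)$ is less than $q^{-D/2}$.*

*Proof.* Suppose that the set $\mathcal X$ of these $x$ has density at least $q^{-D/2}$. Choose an inclusion-maximal $W\subseteq V$ for which there is a $\xi\in[q]^W$ such that at least a $q^{-|W|/2}$ fraction of $\mathcal X$ satisfies $x_W=\xi$. The empty set qualifies, so $W$ exists. From $q^{-|W|}\ge q^{-D/2}q^{-|W|/2}$ we get $|W|\le D$.

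Let $x$ be uniform on $\{x\in\mathcal X:x_W=\xi\}$. By maximality,
$$\Pr(x_T=\zeta)\le q^{-|T|/2}\qquad(T\subseteq V\setminus W,\ \zeta\in[q]^T).\tag{12}$$

For $C\in\Sigma^W$, let $g_C(y)$ be the value of $g$ after the labels of the items $(v,\xi_v)$, $v\in W$, have been overwritten by $C$. Identify $\Sigma$ with a vector space over the two-element field. Let $\chi=\prod_v\chi_v$ run over the characters of $\Sigma^{V\setminus W}$, regarded as functions on $\Sigma^V$. Put
$$\hat\mu_C(\chi)=\sum_{\sigma\text{ extends }C}\mu(\sigma)\chi(\sigma),\qquad h_\chi(y)=\mathbb E_x\,\chi(y_x),\qquad H_C=\sum_{\chi\ne1}\hat\mu_C(\chi)h_\chi .$$
Expanding the indicator of the condition on $V\setminus W$ in characters, we obtain
$$\mathbb E_x\Lambda_x(g)=\sum_{C\in\Sigma^W}\mathbb E_y\bigl[g_C(y)\bigl(\mu(C)+H_C(y)\bigr)\bigr].\tag{13}$$

Suppose that $\chi_v$ is nontrivial exactly for $v\in T$, and let $d=|T|$. Grouping the $\sigma$ by their restrictions to $T$ and applying (10) gives
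$$|\hat\mu_C(\chi)|\le\bigl((n+1)n^5\bigr)^d\mu(C).$$
Furthermore,
$$h_\chi(y)=\sum_{\zeta\in[q]^T}\Pr(x_T=\zeta)\prod_{v\in T}\chi_v\bigl(y(v,\zeta_v)\bigr).$$
This is a multilinear polynomial of degree $d$ in the independent uniform signs $\chi_v(y(v,j))$. By (12), $\|h_\chi\|_2^2\le q^{-d/2}$. Bonami's inequality then gives $\|h_\chi\|_n\le(n^{1/2}q^{-1/4})^d$.

There are at most $(kn^2)^d$ characters with $|T|=d$. Since $q^{1/4}=n^9$ and $k\le n^{1/8}$,
$$\|H_C\|_n\le\mu(C)\sum_{d\ge1}\bigl(k(n+1)n^{15/2}q^{-1/4}\bigr)^d\le\mu(C)/2 .$$

If $\mu(C)=0$, the corresponding term of (13) vanishes. Otherwise, $0\le g_C\le1$ gives
$$g_C\,(\mu(C)+H_C)\ge-\max\{|H_C|-\mu(C),0\}\ge-\mu(C)\,|H_C/\mu(C)|^n .$$
The term is therefore at least $-2^{-n}\mu(C)$. Summing over $C$, we get $\mathbb E_x\Lambda_x(g)\ge-2^{-n}\mu(\emptyset)$. This contradicts the definition of $\mathcal X$. □

**Proposition 8.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, $k$ and $s$ be positive integers with $50s\le k\le N^{1/608}$. Then there is a $PNS_k$-model of size at most $N$, independent of $s$, for which every linear reformulation of size at most $N^s$ has gap at least $N^{k/(3000s)}$. This remains true if only 0-1 weights are admitted.*

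*Proof.* Take the largest $n$ such that $n+1$ is a power of two and $n^{75}\le N$. For large $N$, we have $N<n^{76}$, and hence $k\le n^{1/8}$. Use the model of Section 4, and the measure of Section 5 with $D=5s$.

Consider a linear reformulation with inequalities $\ell_1(z)\ge0,\dots,\ell_r(z)\ge0$, where $r\le N^s$. Suppose that its gap on the weights $w^y$ is a finite number $\gamma$. By Proposition 4, $\Phi_{w^y}\ge1/\gamma$ on the nonempty polyhedron $Q$. By the affine form of Farkas' lemma, there are numbers $g_0(y),\dots,g_r(y)\ge0$ such that
$$\Phi_{w^y}(z)-1/\gamma=g_0(y)+\sum_{j=1}^rg_j(y)\ell_j(z)\qquad(z\in Q).$$
Substituting $z=z^{o_x}$ gives nonnegative functions $f_j$ with
$$\varphi(y_x)-1/\gamma=\sum_{j=0}^rf_j(x)g_j(y)\qquad\text{for all }x,y.\tag{14}$$
Omit the terms in which $g_j$ is identically zero, and rescale the others so that $\max_yg_j(y)=1$. Evaluating (14) at a maximizer of $g_j$ shows that $f_j(x)\le kn$.

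We have $r+1\le n^{90s}=q^{D/2}$. By Proposition 7, there is thus a single $x$ with $\Lambda_x(g_j)\ge-2^{-n}\mu(\emptyset)$ for all $j$. Apply $\Lambda_x$ to (14) with this $x$ fixed. By (9),
$$2n\theta^{k-1}-\mu(\emptyset)/\gamma\ge-n^{18D}\,kn\,2^{-n}\mu(\emptyset).$$

Now $\mu(\emptyset)\ge1$, and $n^{18D}k\,\theta^{-(k-1)}\le n^{19k}\le2^n$ for large $n$. It follows that $1/\gamma\le3n\theta^{k-1}$. Using $k\ge50s$ and $N<n^{76}$, we conclude that
$$\gamma\ge\tfrac13\,n^{(k-1)/(20s)-1}\ge\tfrac13\,n^{0.029k/s}\ge n^{0.027k/s}\ge N^{k/(3000s)}.\qquad\square$$

For a given model, take the infimum of the gaps of its linear reformulations of size at most $N^s$. Let $\Gamma(N,k,s)$ be the largest value of this infimum over all $PNS_k$-models of size at most $N$. Corollary 1 and Proposition 8 together answer the questions of the introduction.

**Corollary 2.** *If $N\ge N_0$, $3\le s\le k/50$ and $k\le N^{1/608}$, then*
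$$N^{k/(3000s)}\le\Gamma(N,k,s)\le N^{8k/s}.$$
*The same bounds hold if only set covering reformulations are allowed.*

In particular, for $150\le k\le N^{1/608}$, the worst-case gap of (1)–(5) lies between $N^{k/9000}$ and $N^k$. Taking $k=\lfloor N^{1/608}\rfloor$ and $s=\lfloor\sqrt k\rfloor$ in Proposition 8 gives a statement without reference to layers.

**Corollary 3.** *For every sufficiently large $N$, there is a model with a circuit-free process graph on at most $N$ vertices for which every linear reformulation of size at most $2^{N^{1/1300}}$ has gap at least $2^{N^{1/1300}}$.*

The assumption that the constraints do not depend on the weights cannot be dropped. Let $\tau$ be the least number such that the units of weight at most $\tau$ contain a solution-structure. It can be found in polynomial time by the maximal structure algorithm of [7], and $\tau\le\mathrm{opt}(w)\le l\tau$. On the models of Corollary 3, this elementary bound therefore has an exponentially better worst-case guarantee than the relaxation of any linear reformulation of polynomial size.
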